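# The Price of Not Knowing the Best Judge: A Square-Root Law for Budgeted Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Kim, Jedra, Proutière and Yun (2026) study how to estimate $K$ bounded scores from $J$ unbiased judges with known costs and unknown variances. On each fixed instance, their algorithm matches a known-variance oracle as the budget grows. We ask how much extra budget is needed to match the oracle's guarantee on every instance at every budget. For equal costs, $\ell_\infty$-error and confidence $1-\delta$, the necessary and sufficient factor is of order
$$1+\sqrt{\frac{J}{\min\{\log(K/\delta),\ K\log(2+J/K)\}}}.$$
A constant factor therefore suffices exactly when $J=O(\min\{K,\log(K/\delta)\})$. At constant confidence we determine the factor for every $\ell_p$-error and every cost vector. It depends on the judges only through the largest number of them with comparable costs. Our lower bounds apply to all adaptive algorithms and hold on a three-point rating scale. Our algorithm averages over a sequence of judges and never selects a winner. We also prove that two-phase algorithms cannot attain the optimal factor in general.

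## 1 Introduction

An evaluation pipeline with several LLM judges must decide whom to ask about each response, and how often. Lee et al. (2026) showed that an oracle who knows the variances should send each query to the judge with the smallest product of cost and variance. Their two-phase algorithm, Est-IVWE, learns this allocation and recovers the oracle's leading error term.

That guarantee takes effect beyond a budget that depends on the instance. As they note in their Appendix B.4, this budget can be large when the variances are small, for example when judges nearly always repeat the same rating. This leads to our question:

> *By what factor must the budget grow for a learner who does not know the variances to match the oracle's guarantee on all instances?*

A rough calculation suggests the answer. Take one query, unit costs and target error $\varepsilon$. One judge, the *expert*, departs from the usual rating with probability about $\varepsilon$, so the oracle needs about $1/\varepsilon$ calls. The other judges depart from it with probability $v\gg\varepsilon$. Exposing one of them takes $1/v$ calls, so finding the expert costs $J/v$. Settling for a non-expert costs $v/\varepsilon^2$. At $v=\varepsilon\sqrt J$, both options cost $\sqrt J/\varepsilon$.

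**Contributions.** We prove this square-root law and determine how the number of queries, the confidence and the costs modify it.

*(a) An algorithm for every budget.* Doubling-Relay has a finite-budget guarantee for all $p$ and all costs. A judge's exploration penalty depends on the Euclidean norm of the costs of the judges that are no more expensive (**Section 3**).

*(b) Lower bounds.* We prove two lower bounds against arbitrary algorithms, and a stronger one against two-phase algorithms (**Section 4**).

*(c) The optimal factor.* The bounds match for equal costs and $\ell_\infty$-error at every confidence level. They match for arbitrary costs at constant confidence, and at every confidence level when $K=1$ (**Section 5**).

**Related Work.** The lower bounds of Lee et al. (2026) allow the learner to know the variances, so they do not measure the cost of learning them. With a single judge, adaptive allocation across queries is studied by Saha et al. (2026) and Aznag et al. (2025, 2026). Carpentier and Munos (2012) prove a minimax lower bound for the related problem of stratified sampling.

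The closest work on choosing among sources is Neufeld et al. (2014). For one query, they reduce the excess mean squared error of a running average to bandit regret. With equal costs and $n$ calls, this gives an additive bound $\tilde O(\sqrt J\,n^{-3/2})$, and their lower bounds concern that average. We borrow the idea of averaging all observations. In view of small-loss bandit bounds (Allenberg et al., 2006), their reduction already suggests an upper bound of $\sqrt J$ times logarithms for one query and equal costs. What is new here is the lower bound for arbitrary estimators and the sharp dependence on $K$, $\delta$ and the costs.

Hiding one good arm is a standard lower-bound device (Auer et al., 2002), also used with small losses (Gerchinovitz and Lattimore, 2016). Carpentier and Locatelli (2016) prove a different, logarithmic price of adaptation in fixed-budget best-arm identification.

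## 2 Problem Setting

We use the model of Lee et al. (2026). A call to judge $j\in[J]$ on query $k\in[K]$ costs $c_j$. It returns an independent draw from a fixed law on $[0,R]$, with mean $s_k$ and unknown variance $\sigma_{k,j}^2\ge0$. We order the judges so that $0<c_1\le\dots\le c_J$. Algorithms may be adaptive and randomized, and must spend at most $B$ almost surely.

Throughout, $p\in[1,\infty]$, $\delta\in(0,1/16]$, and
$$\ell:=\log(2/\delta),\qquad L:=\ell+\min\{p,\log K\}.$$
The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only. For $\kappa,\Gamma\ge1$, define
$$\varepsilon_p(B;\kappa,\Gamma):=\min\left\|\left(\sqrt{\frac{\kappa\,\sigma_{k,j_k}^2L}{N_k}}+\frac{\Gamma RL}{N_k}\right)_{k\in[K]}\right\|_p. \tag{1}$$
The minimum is over judges $j_k$ and real numbers $N_k>0$ with $\sum_kc_{j_k}N_k\le B$.

**Definition 2.1 (Competitive Algorithm and Price).** An algorithm with budget $B$ is *$(\kappa,\Gamma)$-competitive* if, on every instance,
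$$\mathbb P\big(\|\hat s-s\|_p\le\varepsilon_p(B;\kappa,\Gamma)\big)\ge1-\delta.$$
The *price* $\Gamma^*$ is the infimum of all $\Gamma\ge1$ such that a $(\Gamma,\Gamma)$-competitive algorithm exists for every $B$.

**Discussion.** We call $\varepsilon_p(B;1,1)$ the *oracle bound*. For $p\ge\log K$ it is, up to constants, the bound of Lee et al. (2026, Proposition A.1), minimized over allocations with one judge per query. For smaller $p$ we have replaced their $\log K$ by $p$. This remains a valid known-variance guarantee up to constants, by Bernstein's inequality and the moment calculation in Appendix A.2, Step 3. Since
$$\varepsilon_p(B;\Gamma,\Gamma)=\varepsilon_p(B/\Gamma;1,1),$$
the price is exactly the budget factor in our question.

The term involving $R$ cannot be dropped. Take $R=K=1$ and two unit-cost judges who usually return $1/2$ and $1/2+1/(10B)$. Either judge can be deterministic, while the other restores the common mean by a rare $0$ or $1$. With probability at least $0.8$, the rare score is never seen. The learner then suffers error of order $1/B$, although the best variance is zero.

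The costs enter our results through
$$J_j:=\frac{c_1^2+\dots+c_j^2}{c_j^2},\qquad K_j:=\left\lceil\frac{Kc_1}{c_j}\right\rceil,\qquad J_{\rm eff}:=\max_jJ_j.$$
Up to a factor $4$, $J_{\rm eff}$ is the largest number of costs in an interval $(y/2,y]$. For equal costs, $J_{\rm eff}=J$ and $K_j=K$.

## 3 Doubling-Relay: An Adaptive Algorithm and its Error Rates

We rescale so that $R=1$, fix a parameter $\kappa\ge1$, and put $b:=B/56$. The subroutine Relay works on one query at a budget level $x$. It returns an estimate and a radius $\hat r$. The main algorithm repeatedly doubles the level of the query that most needs it.

> **Algorithm 1: Relay$(k,x)$**
>
> 1. Set $m:=1+\dfrac{\ell x}{b\log(e\kappa)}$, $\hat r:=0$, and $t_j:=S_j:=0$ for all $j$.
> 2. While $\sum_jc_jt_j<x$:
>    - Choose a judge $j$ minimizing the following index, where $0/0:=0$:
>    $$I_j:=\max\left\{\sqrt{\frac{Lc_j(S_j-m)_+}{x\,t_j}},\ \ \frac{c_j\big(L+\sqrt{mLJ_j}\big)}{x}\right\}.$$
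>    - If $I_j\ge1$, return the estimate $1/2$ and the radius $\hat r=1$.
>    - Set $\hat r:=\max\{\hat r,I_j\}$ and call judge $j$ twice, obtaining $X,X'$.
>    - Increase $t_j$ by $1$ and $S_j$ by $(X-X')^2/2$.
> 3. Return the average of all observed scores, each weighted by its cost, together with $\hat r$.

> **Algorithm 2: Doubling-Relay**
>
> 1. For each $k$, set $x_k:=b/K$ and run Relay$(k,x_k)$.
> 2. Let $\pi_k$ be the smallest value of $\hat r/x^{1/p}$ among the runs on query $k$. Choose $k$ maximizing $\pi_k$.
> 3. If doubling $x_k$ keeps $\sum_{k'}x_{k'}\le7b$, double it, run Relay$(k,x_k)$ with fresh samples, and go to Step 2.
> 4. For each $k$, return the estimate from a run attaining $\pi_k$.

**An allowance for disagreement.** The index forgives each judge its first $m$ units of disagreement with itself. This resembles the $m$-failure strategies of Berry et al. (1997), with variance measured by paired differences as in Dagum et al. (2000). The allowance keeps a good judge from being abandoned by accident. It also limits the variance that poor judges add to the average. Define
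$$\Gamma_\kappa^2:=1+\max_{j\in[J]}\frac{J_j}{L}\left(1+\frac{\ell}{K_j\log(e\kappa)}\right). \tag{2}$$

**Theorem 3.1 (Error Rates of Doubling-Relay).** *There is an absolute constant $C$ such that, for every $B>0$, every $\kappa\ge1$ and every instance, Doubling-Relay spends at most $B$ and satisfies*
$$\mathbb P\big(\|\hat s-s\|_p\le C\,\varepsilon_p(B;\kappa,\Gamma_\kappa)\big)\ge1-\delta.$$
*Equivalently, it is $(C^2\kappa,C\Gamma_\kappa)$-competitive.*

*Proof sketch.* The index bounds the total observed disagreement deterministically, and a supermartingale turns this into an error bound. A good judge overruns its allowance with probability at most $(e\kappa)^{-2m}$. Such an accident produces a large radius, which the algorithm repairs by doubling. We then bound the total cost of the repairs over all queries. The full proof is in Appendix A. ∎

We make two remarks.

**(1) Comparison with Est-IVWE.** Take unit costs and $\kappa=1$. Let $\mathcal A_p^*=\big(\sum_k\min_j\sigma_{k,j}^{2p/(p+2)}\big)^{(p+2)/p}$ be the complexity of Lee et al. Averaging their oracle allocation with the uniform one in (1) gives
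$$\|\hat s-s\|_p\lesssim\sqrt{\frac{\mathcal A_p^*L}{B}}+\frac{RK^{1+1/p}}{B}\Big(L+\sqrt{JL(1+\ell/K)}\Big)$$
with probability at least $1-\delta$. This holds at every budget and has no hidden dependence on the instance. Its leading constant is larger than theirs.

**(2) Separated costs are free.** If $c_{j+1}\ge2c_j$ for all $j$, then $J_{\rm eff}\le4/3$. The price is then bounded for all $J$, $K$, $p$ and $\delta$.

## 4 Lower Bounds

### 4.1 Lower Bounds for Arbitrary Algorithms

Put $\tilde L:=\log(K/\delta)$ if $p\ge\log K$, and $\tilde L:=p$ otherwise.

**Theorem 4.1 (Square-Root Lower Bounds).** *Let $1\le\kappa\le\Gamma$. There is $B_0=B_0(K,c,p,\delta,\Gamma)$ with the following property. Suppose an algorithm with budget $B\ge B_0$ is $(\kappa,\Gamma)$-competitive on all instances whose scores lie in $\{0,R/2,R\}$. Then, for every $j\in[J]$:*

1. *$\Gamma^2\gtrsim J_j\tilde L/L^2$.*
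2. *If $p\ge\log K$ and $\ell\ge\log K$, then $\Gamma^2\gtrsim J_j/\big(K_j\log(e\kappa)\big)$.*

*Proof sketch.* We hide one expert per query among similarly priced decoys. A decoy that has only returned the middle rating could equally well be the expert. Until many decoys have returned another rating, the transcript therefore resembles one with no expert.

For part 1, we deduce that many queries retain posterior uncertainty, however the budget is divided. For part 2, we consider the rare event that the experts of all hard queries behave like decoys. The full proof is in Appendix B. ∎

The hard instances depend on $B$, so the theorem is consistent with the fixed-instance asymptotics of Lee et al. For unit costs and $p=\infty$, the proof gives $B_0\lesssim K\Gamma^2L$.

The two parts describe different obstructions. Part 1 is the ordinary cost of searching for the expert. It persists when the variances are known up to relabeling the judges on each query. Part 2 is the cost of recovering from unlucky searches. This cost is shared among the queries, which explains the factor $K_j$.

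### 4.2 A Lower Bound for Two-Phase Algorithms

Call an algorithm *two-phase* if its first batch of calls is fixed in advance and its second and last batch is chosen after seeing the first. Its estimator may be arbitrary. Every tuning of Est-IVWE has this form.

**Proposition 4.2.** *Take unit costs, $p=\infty$, $K\ge800\kappa$ and $\delta\le1/K$. For all sufficiently large $B$, a $(\kappa,\Gamma)$-competitive two-phase algorithm must have $\Gamma\ge\sqrt J/400$.*

The proof is in Appendix C. For example, take $J=K$ large and $\delta=e^{-K}$. Doubling-Relay has bounded price, whereas two-phase algorithms pay a factor of order at least $\sqrt J$.

## 5 The Price of Unknown Variances

**Corollary 5.1.**

*(a) For equal costs and $p\ge\log K$,*
$$\Gamma^*\asymp1+\sqrt{\frac{J}{\min\{\log(K/\delta),\ K\log(2+J/K)\}}}.$$

*(b) For arbitrary costs, arbitrary $p$ and $\delta=1/16$,*
$$\Gamma^*\asymp1+\sqrt{\frac{J_{\rm eff}}{\min\{p,\log(2K)\}}}.$$

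*(c) For arbitrary costs and $K=1$,*
$$\Gamma^*\asymp\sqrt{\frac{J_{\rm eff}}{\log\min\{2J_{\rm eff},1/\delta\}}}.$$

*Proof.* Theorem 3.1 gives $\Gamma^*\lesssim\max\{\kappa,\Gamma_\kappa\}$ for every $\kappa\ge1$.

For (a), we have $L\asymp\tilde L=\log(K/\delta)$. Choose $\kappa=(1+J/K)^{1/4}$. Then $\log(e\kappa)\asymp\log(2+J/K)$, and $\kappa$ is at most a constant times the claimed expression. Since $\ell\le L$, the upper bound follows from (2).

For the lower bound, apply Theorem 4.1 with $\kappa=\Gamma$. Part 1 gives $\Gamma^2\gtrsim J/L$. This suffices when $\ell<\log K$, since then $L\lesssim K$. Otherwise, part 2 gives $\Gamma^2\log(e\Gamma)\gtrsim J/K$, and hence $\Gamma^2\gtrsim J/(K\log(2+J/K))$.

Part (c) is the same calculation with $K_j=1$ and $J_{\rm eff}$ in place of $J$. In (b), $\ell$ is constant and $L\asymp\tilde L\asymp\min\{p,\log(2K)\}$. Use Theorem 3.1 with $\kappa=1$ and part 1 of Theorem 4.1. ∎

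## 6 Conclusion and Future Work

The asymptotic guarantee of Lee et al. cannot in general be made uniform over instances at constant cost. With many similarly priced judges, the learner must pay a factor $\sqrt J$, reduced by the terms in Corollary 5.1, and this factor suffices.

Our bounds need not match in two regimes. The first is $p<\log K$ with very small $\delta$, where the oracle bound is itself loose (Lee et al., 2026, Section 5.3). The second is $Kc_1/c_J<\ell<\log K$, which requires a cost ratio above $K/\log K$. We have also made no attempt to optimize the absolute constants, which are large.

## Appendix A. Proof of Theorem 3.1: Error Rates of Doubling-Relay

We take $R=1$. A judge used by Relay$(k,x)$ has index below $1$, so $c_j<x$. The run thus ends with $\sum_jc_jt_j<2x$ and costs less than $4x$. The levels of all executed runs sum to at most $14b$. The total cost is therefore at most $56b=B$.

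### A.1 A Single Run

The first lemma uses an empirical-Bernstein supermartingale, in the style of Howard et al. (2021).

**Lemma A.1.** *For fixed $r,z>0$, the output $(\hat s,\hat r)$ of Relay$(k,x)$ satisfies*
$$\mathbb P\Big(\hat r\le r,\ \ |\hat s-s_k|>r\big(\tfrac72+\tfrac{2z}L\big)\Big)\le2e^{-z}.$$

*Proof.* The claim is trivial for $r\ge1$, so let $r<1$. For two calls to a judge of variance $\sigma^2$, put
$$D=\tfrac12(X+X')-s_k,\qquad Y=\tfrac12(X-X')^2.$$
Then $\mathbb ED=0$, $\mathbb ED^2=\sigma^2/2$, $\mathbb EY=\sigma^2$ and $\mathbb EY^2\le\sigma^2/2$. For $|a|\le1/2$, the variable $U=aD-2a^2Y$ is at most $1$, and
$$\mathbb EU=-2a^2\sigma^2,\qquad \mathbb EU^2\le a^2\sigma^2+4a^4\sigma^2\le2a^2\sigma^2.$$
Since $e^U\le1+U+U^2$, we get $\mathbb Ee^U\le1$.

Stop the run before any step at which the smallest index exceeds $r$. Every judge used until then satisfies
$$c_j\le\frac{rx}L,\qquad m\sum_{i\le j}c_i^2\le\frac{r^2x^2}L,\qquad S_j\le\frac32m+\frac{t_jr^2x}{Lc_j}.$$
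The last inequality follows from the judge's index just before its last use, because that use adds at most $1/2\le m/2$ to $S_j$. Summing over the judges used gives
$$V:=\sum_jc_j^2S_j\le\frac{3r^2x^2}{2L}+\frac{r^2x}L\sum_jc_jt_j\le\frac{7r^2x^2}{2L}.$$

Let $H$ be the sum of $c_jD$ over all steps, and let $\lambda=\pm L/(2rx)$. As $|\lambda|c_j\le1/2$, the stopped process $\exp(\lambda H-2\lambda^2V)$ is a supermartingale. Also $2\lambda^2V\le7L/4$. By Markov's inequality, $|H|\le rx(7/2+2z/L)$ except with probability $2e^{-z}$. On $\{\hat r\le r\}$ the stopped run is the whole run, and $|\hat s-s_k|\le|H|/x$. ∎

**Lemma A.2.** *Fix a judge $j$ and define*
$$\rho_{k,j}(x):=\sqrt{\frac{e\kappa c_j\sigma_{k,j}^2L}{x}}+\frac{c_j\big(L+\sqrt{mLJ_j}\big)}x,$$
*with $m=m(x)$ as in Algorithm 1. This function decreases in $x$, and*
$$\mathbb P\big(\hat r>\rho_{k,j}(x)\big)\le e^{-2-2\ell x/b}.$$

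*Proof.* Monotonicity holds because $m(x)/x^2$ decreases. Put $A=e\kappa$ and $\sigma=\sigma_{k,j}$. Since $2Y\in[0,1]$, convexity gives
$$\mathbb EA^{2Y}\le1+2\sigma^2(A-1)\le e^{2A\sigma^2}\le A^{2A\sigma^2}.$$
Thus $A^{2(S_j-A\sigma^2t_j)}$ is a nonnegative supermartingale starting at $1$. By Ville's maximal inequality, $S_j\le m+A\sigma^2t_j$ throughout the run, except with probability $A^{-2m}\le e^{-2-2\ell x/b}$. On that event $I_j\le\rho_{k,j}(x)$ throughout. The same bound then holds for the smallest index, and hence for $\hat r$. ∎

### A.2 Combining the Runs

**Step 1: A deterministic comparison.** Let $(j_k,N_k)_k$ attain the minimum in (1) for $(\kappa,\Gamma_\kappa)$. Define
$$x_k^\circ=\frac{c_{j_k}N_k}{56},\qquad \rho_k=\rho_{k,j_k}(x_k^\circ),\qquad \varepsilon=\|(\rho_k)_k\|_p,\qquad r(x)=\varepsilon\,(x/b)^{1/p}.$$
The possible levels are $2^ib/K$ for $i\ge0$. Let $\bar x_k$ be the smallest level that is at least $x_k^\circ$ and, if $p<\infty$, at least $b(\rho_k/\varepsilon)^p$. Then $\sum_k\bar x_k\le b+2b+2b=5b$. Moreover, $\rho_{k,j_k}(x)\le r(x)$ for all $x\ge\bar x_k$.

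**Step 2: All radii become small.** Generate in advance an independent run for each query and level. Let $W_k$ be the first level at which the run on query $k$ has $\hat r\le r(x)$. Put $z=\ell\bar x_k/b$. Applying Lemma A.2 at the levels $\bar x_k,\dots,2^{i-1}\bar x_k$ gives
$$\mathbb P(W_k\ge2^i\bar x_k)\le e^{-2i-2^iz}\qquad(i\ge1).$$
It follows that
$$\mathbb Ee^{\ell W_k/b}\le e^z+\sum_{i\ge1}e^{-2i-2^iz}\big(e^{2^iz}-e^{2^{i-1}z}\big)\le e^z+\frac{z}{e^2-2}\le e^{6z/5}.$$
By independence across queries,
$$\mathbb P\Big(\sum_kW_k>7b\Big)\le e^{6\ell-7\ell}=\delta/2.$$

Suppose $\sum_kW_k\le7b$. We have $\pi_k>\varepsilon/b^{1/p}$ exactly when $x_k<W_k$. As long as such a query exists, the algorithm chooses one. Doubling its level preserves $x_{k'}\le W_{k'}$ for all $k'$, so the algorithm does not stop. Hence every returned estimate comes from a run with $\hat r\le r(x)$.

**Step 3: The errors are small.** For a run at level $x$, define its excess error by
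$$\xi=\big(|\hat s-s_k|-8r(x)\big)_+\mathbf 1\{\hat r\le r(x)\}.$$
Lemma A.1 gives $\mathbb P\big(\xi>2r(x)z/L\big)\le2e^{-2L-z}$ for all $z\ge0$. Whether a run is executed is independent of its outcome.

If $p\ge\log K$, we use that at most $14K$ runs are executed. The probability that one of them has $\xi>0$ is at most $28Ke^{-2L}\le7\delta^2\le\delta/2$.

If $p<\log K$, then $p\le L$. Integrating the tail and using $\int_0^\infty pz^{p-1}e^{-z}dz\le p^p$ gives $\mathbb E\xi^p\le2e^{-2L}(2r(x))^p$. Over the executed runs, $\sum r(x)^p\le14\varepsilon^p$. By Markov's inequality, $\sum\xi^p\le(2\varepsilon)^p$ except with probability $28e^{-2L}\le\delta/2$.

The levels of the returned runs sum to at most $7b$. In both cases, with probability at least $1-\delta$,
$$\|\hat s-s\|_p\le8\cdot7^{1/p}\varepsilon+2\varepsilon\le58\varepsilon.$$

**Step 4: Comparison with (1).** Write $j=j_k$ and $\Gamma=\Gamma_\kappa$. Substituting $x_k^\circ$ and $m$ gives
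$$\rho_k\le13\sqrt{\frac{\kappa\sigma_{k,j}^2L}{N_k}}+\frac{56\big(L+\sqrt{J_jL}\big)}{N_k}+56\sqrt{\frac{J_jc_jL\ell}{N_kB\log(e\kappa)}}.$$
By (2), $L+\sqrt{J_jL}\le2\Gamma L$, and the last square root is at most
$$\Gamma L\sqrt{\frac{K_jc_j}{N_kB}}\le\Gamma L\left(\frac1{N_k}+\frac{Kc_1}{2B}\right).$$
Here we used the AM–GM inequality, $K_jc_j\le Kc_1+c_j$ and $c_j/B\le1/N_k$.

Finally, $\sum_kN_k\le B/c_1$, so the power mean inequality gives $K^{1/p}Kc_1/B\le\|(1/N_k)_k\|_p$. Therefore $\varepsilon\le196\,\varepsilon_p(B;\kappa,\Gamma_\kappa)$. ∎

## Appendix B. Proof of Theorem 4.1: Square-Root Lower Bounds

Transcripts include the algorithm's internal randomness. We use three standard facts.

- The KL divergence between two transcript laws equals the sum, over query–judge pairs, of the per-call divergence times the expected number of calls under the first law (Lattimore and Szepesvári, 2020, Lemma 15.1).
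- If $Q(E)\ge1/2$ and $P(E)\le\delta\le1/16$, data processing gives $\mathrm{KL}(Q\|P)\ge\frac14\log(1/\delta)$.
- A binomial variable is at least the integer part of its mean with probability at least $1/2$ (Kaas and Buhrman, 1980).

### B.1 Construction

By an affine change, take the rating scale to be $\{-1,0,1\}$, so that $R=2$. Let $\mathsf D(w,s)$ put mass $(w\pm s)/2$ on $\pm1$ and mass $1-w$ on $0$. It has mean $s$ and variance $w-s^2$.

**A band of similar costs.** Fix $j$. Let $M_h$ count the judges with cost in $(2^{-h-1}c_j,2^{-h}c_j]$. Since $J_j\le\sum_{h\ge0}4^{-h}M_h$, some $h$ has $M_h\ge2^{h-1}J_j$. Call these $M:=M_h$ judges the *band*, and put $y=2^{-h}c_j$. Then $y\ge c_1$ and
$$M\ge\frac{J_j}2,\qquad \frac{M}{\lceil Kc_1/y\rceil}\ge\frac{J_j}{2K_j}. \tag{3}$$

**Parameters.** For an integer $K'\in[Kc_1/y,K]$ and a number $\zeta\in(0,L]$, both chosen later, set
$$N=\frac B{2K'y},\qquad \Delta=\frac{400\Gamma L}N,\qquad u=\frac{2\Gamma\Delta}\kappa,\qquad v=\frac{48N\Delta^2}\zeta,\qquad x_0=\frac{2B}{K'}=4Ny.$$
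Then $u\ge2\Delta$ and $v/u=9600\kappa L/\zeta\ge1$. Since $v\to0$ as $B\to\infty$, we may choose $B_0$ so that $v\le c_1/(2y)$. Also put
$$\eta:=\frac{8Nv}M\asymp\frac{\Gamma^2L^2}{\zeta M}. \tag{4}$$

**Instances.** The first $K'$ queries are *hard*. Each has a score $s_k\in\{0,\pm\Delta\}$, and its judges have the following laws:

- One judge in the band, the expert, has law $\mathsf D(u,s_k)$.
- The other judges in the band, the decoys, have law $\mathsf D(v,s_k)$.
- Judges outside the band have law $\mathsf D(1,s_k)$.

On the remaining queries, every judge has law $\mathsf D(u,0)$.

The oracle can afford $N$ calls per query, using the expert on hard queries and judge $1$ elsewhere. Each coordinate in (1) is then at most $\Delta(200^{-1/2}+200^{-1})<\Delta/10$.

Let $X$ count the queries with $s_k\ne0$ whose estimate has the wrong sign, treating $0$ as positive. Each of these has error at least $\Delta$. A competitive algorithm therefore satisfies
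$$\mathbb P(X>K10^{-p})\le\delta. \tag{5}$$
For $p\ge\log K$, this says that $\mathbb P(X\ge1)\le\delta$.

**Information from non-experts.** For $s,s'\in\{0,\pm\Delta\}$ and $w\ge2\Delta$,
$$\chi^2\big(\mathsf D(w,s)\,\|\,\mathsf D(w,s')\big)=\frac{(s-s')^2w}{w^2-s'^2}\le\frac{6\Delta^2}w. \tag{6}$$
For every non-expert $i$, this is at most $\zeta c_i/x_0$. In the band this follows from $c_i\ge y/2$, and outside it from $v\le c_1/y$.

### B.2 One Query with a Hidden Expert

**Lemma B.1.** *Consider a procedure that spends at most $x_0$ on one hard query. Let $P_\pm$ be its transcript law when the score is $\pm\Delta$ and the expert is uniform in the band. Then*
$$\mathrm{TV}(P_+,P_-)\le2\eta+\tfrac12\sqrt{e^\zeta-1},$$
*and every event $E$ satisfies $P_\pm(E)\le3\eta+\sqrt{2e^\zeta P_\mp(E)}$.*

*Proof.* Let $Q_\pm$ be the corresponding laws when all judges in the band are decoys. Let $T$ count the nonzero scores returned by the band. There are at most $8N$ calls to the band, so $\mathbb E_{Q_\pm}T\le\eta M$.

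At least $M-T$ judges in the band have returned no nonzero score. Making one of them the expert cannot decrease the likelihood of the transcript, because $1-u\ge1-v$. Hence
$$dP_\pm\ge(1-T/M)\,dQ_\pm.$$
In particular, $\mathrm{TV}(P_\pm,Q_\pm)\le\eta$.

By (6), the process $(dQ_+/dQ_-)^2\exp(-\zeta\cdot\text{spending}/x_0)$ is a $Q_-$-supermartingale. So $\mathbb E_{Q_-}(dQ_+/dQ_-)^2\le e^\zeta$. The first claim now follows from $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ and the triangle inequality.

For the second claim, Markov's inequality and Cauchy–Schwarz give
$$P_+(E)\le\eta+2\eta+\sqrt{e^\zeta\,Q_-(E,\ T\le M/2)}\le3\eta+\sqrt{2e^\zeta P_-(E)}.$$
The other sign is symmetric. ∎

### B.3 Proof of Part 1

Take $K'=K$ and $\zeta=\tilde L/1000$. By (3) and (4), it suffices to prove that $\eta>1/100$. Suppose instead that $\eta\le1/100$.

Draw the scores $s_k\in\{\pm\Delta\}$ and the experts uniformly and independently. Let $F_k$ be the event that the algorithm spends more than $x_0$ on query $k$. At most $K/2$ of these events occur.

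Fix $k$. Run the algorithm, simulate the other queries from the prior, and halt before the spending on $k$ would exceed $x_0$. Lemma B.1 applies to this procedure, which agrees with the algorithm outside $F_k$.

**Case I: $\tilde L\le20$.** Here $\mathrm{TV}(P_+,P_-)<0.1$, so every test of the sign errs with probability at least $0.45$. Consider the test that reports the algorithm's sign, or tosses a coin if halted. It shows that
$$\mathbb P(\text{wrong sign on }k)+\tfrac12\mathbb P(F_k)\ge0.45.$$
Summing over $k$ gives $\mathbb EX\ge0.2K$. But (5) gives $\mathbb EX\le K/10+K/16<0.2K$, a contradiction.

**Case II: $\tilde L>20$.** The prior and the likelihood factorize over queries, so the signs are independent given the transcript. Put $r=9e^{-\tilde L}$. Let $Z$ count the queries for which both signs have posterior probability at least $r$. Given the transcript, $X$ stochastically dominates $\mathrm{Bin}(Z,r)$.

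Let $E_k^\pm$ be the event that $F_k$ does not occur and the sign $\mp$ has posterior probability below $r$. This is an event of the halted procedure. By the definition of the posterior, $P_\mp(E_k^\pm)\le2r$. Lemma B.1 then gives
$$\mathbb P(E_k^+\cup E_k^-)\le2r+3\eta+2\sqrt{re^\zeta}<\tfrac14.$$
Therefore $\mathbb EZ\ge K-K/2-K/4=K/4$.

If $p\ge\log K$, then $rZ\le9\delta<1$. Hence
$$\mathbb P(X\ge1)\ge\mathbb E\big[1-e^{-rZ}\big]\ge\frac r2\,\mathbb EZ\ge\frac{9\delta}8,$$
which contradicts (5).

If $p<\log K$, then $\mathbb EZ\ge K/4$ and $Z\le K$ give $\mathbb P(Z\ge K/9)\ge5/32$. On this event $rZ\ge Ke^{-p}>1$. With conditional probability at least $1/2$,
$$X\ge\lfloor rZ\rfloor\ge Ke^{-p}/2>K10^{-p}.$$
Thus $\mathbb P(X>K10^{-p})\ge5/64>\delta$, which again contradicts (5). ∎

### B.4 Proof of Part 2

Take $K'=\lceil Kc_1/y\rceil$ and $\zeta=L/20$. Let $Q$ be the transcript law when every hard query has score $0$ and no expert.

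Some hard query $k$ has expected spending at most $x_0$ under $Q$. On each hard query, select the judge in the band with the fewest expected calls under $Q$. The expected numbers of calls to the selected pairs sum to at most $2B/(yM)=4K'N/M$.

Choose a sign that the algorithm fails to report on query $k$ with $Q$-probability at least $1/2$. Define an instance by making the selected judges experts, giving $s_k$ this sign and magnitude $\Delta$, and leaving the other scores at $0$. Let $P$ be its transcript law. By (5) and the assumption $\ell\ge\log K$,
$$\mathrm{KL}(Q\|P)\ge\tfrac14\log(1/\delta)\ge\frac{\ell}5\ge\frac L{10}.$$

By (6) and $\mathrm{KL}\le\chi^2$, non-experts contribute at most $\zeta$ to this divergence. A call to a selected judge contributes at most $v\log(2v/u)$. Indeed, the score $0$ contributes a nonpositive term, and each nonzero score has likelihood ratio at most $2v/u$. Thus
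$$\frac L{10}\le\frac L{20}+\frac{K'\eta}2\log(384000\kappa).$$
By (4) and then (3),
$$\Gamma^2\gtrsim\frac{M}{K'\log(e\kappa)}\gtrsim\frac{J_j}{K_j\log(e\kappa)}.\qquad∎$$

## Appendix C. Proof of Proposition 4.2: Two-Phase Algorithms

We use the laws $\mathsf D(w,s)$ of Appendix B. Set
$$n=B/K,\qquad \Delta=10\Gamma L/n,\qquad v=100n\Delta^2/L=1000\Gamma\Delta,$$
and take $B$ large enough that $v\le1/2$.

For each query $k$, let $e_k$ be a judge with the fewest first-phase calls on that query. In a reference instance $Q$, all scores are $0$, judge $e_k$ always returns $0$ on query $k$, and the other judges have law $\mathsf D(1,0)$.

Choose a query $k$ that receives at most $n$ calls in expectation under $Q$. The first phase then calls this query at most $n$ times, and calls $e_k$ on it at most $n/J$ times. Let $G$ be the set of first-phase transcripts that lead to at most $2n$ calls on $k$. By Markov's inequality, $Q(G)\ge1/2$.

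Define instances $P_\pm$ by changing query $k$ only. Judge $e_k$ now has law $\mathsf D(v,\pm\Delta)$, and the other judges have law $\mathsf D(1,\pm\Delta)$. Giving $B/2$ calls to query $k$ and $n/2$ calls to each other query shows that
$$\varepsilon_\infty(B;\kappa,\Gamma)\le\Delta\sqrt{200\kappa/K}+0.4\Delta<\Delta.$$
A competitive algorithm therefore identifies the sign of $s_k$ with probability at least $1-\delta$. This implies $\int\min(dP_+,dP_-)\le2\delta$.

Under either instance, $e_k$ returns only zeros in the first phase with probability at least $e^{-2nv/J}$. Let $Q_\pm$ be the first-phase laws conditioned on this event. Then $\mathrm{KL}(Q_\pm\|Q)\le n\Delta^2$, which tends to $0$ as $B\to\infty$. For large $B$, Pinsker's inequality gives $\int_G\min(dQ_+,dQ_-)\ge0.4$.

Given a transcript in $G$, the second batch is fixed. By (6), its two laws have KL divergence at most $12n\Delta^2/v=0.12L$. The Bretagnolle–Huber inequality, $\int\min(dP,dP')\ge\frac12e^{-\mathrm{KL}(P\|P')}$, now gives
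$$2\delta\ge0.2\exp\big(-2nv/J-0.12L\big).$$
Since $\delta\le1/K\le1/800$, we have $\log(1/(10\delta))\ge\ell/2\ge L/4$. Hence $2nv/J\ge0.13L$. Substituting $nv=10^4\Gamma^2L$ yields $\Gamma\ge\sqrt J/400$. ∎
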